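# The Equivalence Problem for Sigmoidal Recurrent Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two language models are equivalent if they give every string the same probability. For recurrent networks with rational weights and ReLU activations, equivalence is undecidable, even against a finite automaton. Marzouk and de la Higuera (2020) asked whether this remains true for the sigmoid and the hyperbolic tangent. We show that it does not, unless Schanuel's conjecture is false. Under that conjecture, three problems are PSPACE-complete: equivalence of two networks, equivalence of a network and a weighted automaton, and minimization. The same holds unconditionally for the activation $\tanh(\gamma x)$, for all but countably many slopes $\gamma$.

The reason is that the prefixes on which two networks disagree form a regular language. In both settings, this determines the training length needed to identify an $n$-neuron network on all inputs: it is $n^{\Theta(n)}$, with an upper bound that is independent of the precision of the weights. All our lower bounds are unconditional and hold at every slope. They include EXPSPACE-hardness of equivalence for LSTMs.

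## 1 Introduction

A trained recurrent network is often replaced by a simpler model. It may be distilled into a smaller network, or an automaton may be extracted from it (Weiss et al., 2018). The replacement is fitted and tested on short inputs, and one would like to know whether it is also correct on long ones.

For ReLU networks, no algorithm can tell. Y. Chen et al. (2018) proved that equivalence and minimization of single-layer ReLU language models are undecidable. Marzouk and de la Higuera (2020) proved the same for equivalence with probabilistic and weighted automata. Both proofs use the construction of Siegelmann and Sontag (1995), in which a neuron stays at exactly zero until a simulated Turing machine halts.

In their concluding section, Marzouk and de la Higuera ask whether equivalence stays undecidable for activations such as the sigmoid and tanh. One might expect so, since sigmoidal networks also simulate Turing machines (Kilian and Siegelmann, 1996). However, a reduction to equivalence needs more than a simulation. It needs two models to agree *exactly* for an uncomputably long time before they differ. This leads to the question we study:

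> *For how long can two sigmoidal recurrent networks make identical predictions without being the same language model?*

**Our Contributions:** We consider the activation $\tanh(\gamma x)$ with a fixed slope $\gamma>0$. This also covers the logistic sigmoid. The standard activations have $\gamma=1$.

- In Section 4, we attach a finite automaton to a network. Its state records which neurons are zero and which agree up to sign. At slopes that we call *admissible*, it determines every rational affine relation among the neurons at every time. All but countably many slopes are admissible, and Schanuel's conjecture implies that $\gamma=1$ is admissible (Theorem 4.4).
- In Section 5.1, we show that at admissible slopes, equivalence, equivalence with an automaton, and minimization are PSPACE-complete (Theorem 5.1). The longest possible agreement between inequivalent $n$-neuron networks is $n^{\Theta(n)}$ (Theorem 5.2).
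- In Section 5.2, we treat real weights and stacked networks, and we show that the PSPACE bound fails for LSTMs.

At the particular slope $\gamma=1$, our upper bounds are conditional on Schanuel's conjecture. Remark C.3 shows that any algorithm at this slope must decide equality of nested tanh constants, for which we know no unconditional method.

| Model | Equivalence | Length needed to separate two models |
|---|---|---|
| ReLU (prior work) | undecidable | no computable bound |
| sigmoid or tanh, every slope | PSPACE-hard | at least $n^{\Omega(n)}$ |
| sigmoid or tanh, all but countably many slopes | PSPACE-complete | $n^{\Theta(n)}$ |
| sigmoid or tanh, slope 1, under Schanuel's conjecture | PSPACE-complete | $n^{\Theta(n)}$ |
| LSTM, every slope | EXPSPACE-hard | not determined here |

*Table 1: Results for networks with rational weights and $n$ neurons.*

## 2 Related Work

The closest results are the undecidability theorems above. Equivalence of weighted automata is decidable in polynomial time (Schützenberger, 1961; Tzeng, 1992). With polynomial state updates it becomes Ackermann-complete (Benedikt et al., 2017).

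T. Chen et al. (2025) define the length complexity of a hypothesis class as the input length needed to separate any two of its members. They show that it is the optimal training length, and that it has a computable bound exactly when equivalence is decidable. We use their definition, with next-token distributions as labels. Yang et al. (2026) show that no computable bound exists for C-RASP and the corresponding transformers.

Sussmann (1992), Albertini and Sontag (1993), Fefferman (1994), and Vlačić and Bölcskei (2021) study when the input-output map of a tanh network determines its weights. Their proofs vary a real-valued input, which a language model over a finite alphabet does not have.

Schanuel's conjecture is the usual hypothesis in decision procedures for exponential constants (Macintyre and Wilkie, 1996; Richardson, 1997). Our use of it follows the principle that such constants satisfy only formal identities (Macintyre, 1991). Tracking equalities in place of values is familiar from register automata (Kaminski and Francez, 1994) and from program analysis with uninterpreted functions (Müller-Olm et al., 2005).

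## 3 Recurrent Language Models

**Notation.** Let $\Sigma$ be a finite alphabet, $\epsilon$ the empty string, and $\#\notin\Sigma$ a start and end marker. Fix a slope $\gamma>0$ and write $\tau(x)=\tanh(\gamma x)$, applied coordinatewise to vectors. Fix a softmax base $\beta\in\{e,2\}$. Y. Chen et al. use base $e$, and Marzouk and de la Higuera use base 2.

**Definition 3.1 (Network).** A network $R$ with $n\ge0$ neurons consists of $W\in\mathbb R^{n\times n}$, vectors $b_a\in\mathbb R^n$ for $a\in\Sigma\cup\{\#\}$, a matrix $E\in\mathbb R^{\Sigma\times n}$, and $c\in\mathbb R^\Sigma$. Its states and logits are
$$h(\epsilon)=\tau(b_\#),\qquad h(wa)=\tau(Wh(w)+b_a),\qquad z(w)=Eh(w)+c .$$
The distribution $p(\cdot\mid w)$ is proportional to $\beta^{z_a(w)}$ on $a\in\Sigma$ and to $1$ on $\#$. The probability of a string is
$$R(w)=p(\#\mid w)\prod_{t=1}^{|w|}p(w_t\mid w_{<t}).$$
The network is *rational* if all its weights are.

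This is the model of the papers above. An initial state can be absorbed into $b_\#$, and subtracting the logit of $\#$ from all logits changes nothing.

The logistic function is $\sigma(x)=1/(1+e^{-\gamma x})=(1+\tau(x/2))/2$. The change of state $h\mapsto2h-1$ therefore converts rational logistic networks into rational tanh networks of the same size, and conversely. We discuss only tanh.

**Lemma 3.2.** *Two networks give every string the same probability if and only if their logits agree on every prefix.*

*Proof.* States are bounded, so $p(\#\mid w)$ is bounded away from zero and generation stops almost surely. Hence
$$P(w):=\prod_t p(w_t\mid w_{<t})=\sum_{v\in\Sigma^*}R(wv),\qquad \beta^{z_a(w)}=\frac{P(wa)}{R(w)}. \tag{1}$$
So the string probabilities determine the logits. The converse is immediate. ∎

**Decision Problems.** A rational weighted automaton computes $A(w)=\alpha^\top M_{w_1}\cdots M_{w_{|w|}}\omega$, with rational vectors and matrices. Probabilistic automata, deterministic or not, are special cases. We consider three problems, with all numbers written in binary.

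- *Equivalence:* given rational networks $R,R'$, is $R(w)=R'(w)$ for all $w$?
- *Automaton equivalence:* given a rational network $R$ and a rational weighted automaton $A$, is $R(w)=A(w)$ for all $w$?
- *Minimization:* given a rational network $R$ and $k\ge0$, is $R$ equivalent to a rational network with at most $k$ neurons?

**Definition 3.3 (Length complexity, adapted from T. Chen et al., 2025).** Let $\ell(n)$ be the least $\ell\le\infty$ such that any two inequivalent rational networks with at most $n$ neurons have different logits on some prefix of length at most $\ell$.

Suppose a learner sees the exact next-token distributions of an $n$-neuron rational network on all prefixes of length at most $\ell(n)$. Then every smallest rational network that fits these data is correct at all lengths.

## 4 Characterization of Equivalence

### 4.1 The Flat Automaton

**Definition 4.1 (Flats).** A *flat* is a subspace of $\mathbb R^N$ cut out by equations of the form $y_i=\pm y_j$. We allow $i=j$, which gives the equation $y_i=0$. For a nonempty set $X$, let $\operatorname{fl}(X)$ be the smallest flat containing $X$. The *flat automaton* of an $N$-neuron network has the states
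$$S(\epsilon)=\operatorname{fl}(\{b_\#\}),\qquad S(wa)=\operatorname{fl}\big(WS(w)+b_a\big).$$

Every flat has a *standard basis* of vectors in $\{0,\pm1\}^N$ with disjoint supports. To specify a flat, it suffices to say for each $i$ whether $y_i$ vanishes, equals $\pm y_j$ for some $j<i$, or does neither. There are thus at most $\prod_{i\le N}2i=2^NN!$ flats.

An equation $y_i=\pm y_j$ holds on $WS+b_a$ exactly when it holds at $b_a$ and at $We$ for each standard basis vector $e$ of $S$. For rational networks, transitions are therefore computable in polynomial time. They do not depend on $\gamma$.

**Lemma 4.2.** *For all real weights, all slopes and all $w$, we have $h(w)\in S(w)$.*

*Proof.* Since $\tau$ is odd, it maps each flat into itself. Use induction on $|w|$. ∎

### 4.2 Admissible Slopes

The state could also satisfy relations by numerical coincidence. The next definition excludes this.

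**Definition 4.3 (Admissible slope).** Let $L_\gamma$ be the smallest $\mathbb Q$-subspace of $\mathbb R$ that contains 1 and is closed under $\tau$. The slope $\gamma$ is *admissible* if the following hold.

- **(A1)** The number 1 and the numbers $\tau(u)$, for positive $u\in L_\gamma$, are linearly independent over $\mathbb Q$.
- **(A2)** If $u\in L_\gamma$ and either $e^u$ or $2^u$ is rational, then $u$ is rational.

**Theorem 4.4.** *(a) All but countably many slopes are admissible, and every open interval of slopes contains a computable admissible one. (b) If Schanuel's conjecture holds, then the slope 1 is admissible.*

We prove this in Appendix A. Condition (A2) is needed only for comparisons with automata.

**Lemma 4.5.** *Let $\gamma$ be admissible and the network rational. An affine function with rational coefficients vanishes at $h(w)$ if and only if it vanishes on $S(w)$.*

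*Proof.* Write $h(w)=\tau(u(w))$, so that $u(w)\in L_\gamma^N$. We prove the statement together with the identity $\operatorname{fl}(\{u(w)\})=S(w)$, by induction on $|w|$. For $w=\epsilon$ the identity is the definition.

*The identity for $w$ implies the statement for $w$.* Let $v_1,\dots,v_d$ be the distinct nonzero values among the $|u_i(w)|$. Let $e_k$ have entry $\operatorname{sign}u_i(w)$ where $|u_i(w)|=v_k$, and entry 0 elsewhere. These vectors form a basis of $S(w)$, and $h(w)=\sum_k\tau(v_k)e_k$. A rational affine function $\varphi(y)=\alpha_0+\lambda^\top y$ has
$$\varphi(h(w))=\alpha_0+\sum_k(\lambda^\top e_k)\,\tau(v_k).$$
By (A1), this is zero exactly when $\alpha_0$ and all $\lambda^\top e_k$ are zero. That is the condition for $\varphi$ to vanish on $S(w)$.

*The statement for $w$ implies the identity for $wa$.* An equation $y_i=\pm y_j$ holds at $u(wa)=Wh(w)+b_a$ exactly when the rational affine function $(Wy+b_a)_i\mp(Wy+b_a)_j$ vanishes at $h(w)$. By the statement for $w$, this happens exactly when the equation holds on $WS(w)+b_a$. ∎

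### 4.3 Disagreement Is a Regular Language

Given $R$ and $R'$, form their *joint network* by running them side by side. Its recurrent matrix is block diagonal, and its states are pairs $(y,y')$. Call a flat *bad* if the map $(y,y')\mapsto Ey+c-E'y'-c'$ is not identically zero on it.

**Theorem 4.6 (Characterization).** *Let $R,R'$ be rational networks, and let $S(w)$ refer to their joint network.*

1. *At every slope, if no bad flat is reachable, then $R$ and $R'$ are equivalent.*
2. *At an admissible slope, $z(w)\ne z'(w)$ if and only if $S(w)$ is bad.*

*Proof.* The first part follows from Lemmas 4.2 and 3.2. For the second, apply Lemma 4.5 to each coordinate of the difference of the logits. ∎

## 5 Main Results

### 5.1 Complexity and Training Length

**Theorem 5.1 (Main result).** *At every admissible slope, equivalence, automaton equivalence and minimization are PSPACE-complete. All three are PSPACE-hard at every slope, already over a binary alphabet. Hardness of automaton equivalence holds against a fixed one-state probabilistic automaton.*

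**Theorem 5.2 (Length complexity).** *At every admissible slope, $\ell(n)<4^n(2n)!$. At every slope, if $|\Sigma|\ge4$, then $\ell(n)\ge n^{\Omega(n)}$.*

The upper bound depends on neither the alphabet nor the size of the weights. The comparison with automata rests on the following rigidity statement.

**Proposition 5.3.** *At an admissible slope, a rational network that is equivalent to a rational weighted automaton satisfies $z(w)=c$ for all $w$.*

Thus exact extraction of a rational automaton is possible only when the network ignores its context. Theorem 5.1 shows that recognizing this case is still PSPACE-complete.

### 5.2 Real Weights, Depth and Gates

**Proposition 5.4 (Real weights).** *Let two networks have arbitrary real weights and $N$ neurons in total. Either they are equivalent at every slope, or one prefix of length less than $2^NN!$ separates them at all slopes outside a discrete set.*

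In a *stacked* network, layer $l$ computes
$$h^l_t=\tau\big(W^lh^l_{t-1}+U^lh^{l-1}_t+b^l_{x_t}\big),$$
where $x_0x_1\cdots=\#w$, $h^l_{-1}=0$ and $U^1=0$. The logits are affine in the top layer.

**Proposition 5.5 (Stacked networks).** *At an admissible slope, equivalence of rational stacked networks is in PSPACE. Two inequivalent ones with depths at most $D$ and $N$ neurons in total differ on a prefix of length less than $(|\Sigma|+2)^D2^NN!$.*

**Proposition 5.6 (LSTMs).** *At every slope, equivalence of LSTM language models with rational weights is EXPSPACE-hard, when the alphabet is part of the input.*

Since PSPACE is strictly contained in EXPSPACE, equivalence at admissible slopes is strictly harder for LSTMs than for plain networks.

## 6 Proof Sketch of the Main Results

**Upper bounds.** Theorem 4.6 turns inequivalence into reachability in a graph with at most $2^NN!$ vertices. This bounds the shortest witness and gives a polynomial-space algorithm. For minimization, we freeze the flat automaton of an equivalent pair. Respecting that automaton is a linear condition on the smaller network's weights, so there is a solution of polynomial bit length.

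**Lower bounds.** We need computation with exact zeros, and we obtain it from two finite differences of $\tau$.

1. The quantity $\tau(r+\mathbf 1[x=a])-\tau(r)$ is exactly zero unless the input letter $x$ is $a$. In that case it is an injective function of $r\ge0$. The input can therefore move values between registers. All registers are distorted in the same way, so their equalities are preserved.
2. The quantity $\tau(2+x+y)-\tau(2+x)-\tau(2+y)+\tau(2)$ is nonzero exactly when both $x$ and $y$ are nonzero, for $|x|,|y|<1$. This is an exact AND gate.

Together they simulate machines that copy registers and test that registers differ. Such machines can solve DFA intersection. With $O(k)$ registers they can also count down from $k^k$.

## 7 Conclusion

The exact relations among the neurons of a sigmoidal network are governed by a finite automaton. This holds at all but countably many slopes, and at the standard slope under Schanuel's conjecture. It makes equivalence and minimization PSPACE-complete and gives length complexity $n^{\Theta(n)}$.

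We have not removed the conjecture at slope 1. We also leave open the exact complexity for LSTMs and GRUs, and for networks with skip connections between layers. Our results concern exact agreement and give no lower bound on the size of a disagreement.

## References

- Albertini, F. and Sontag, E. D. (1993). For neural networks, function determines form. *Neural Networks* 6.
- Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93.
- Benedikt, M., Duff, T., Sharad, A., and Worrell, J. (2017). Polynomial automata: zeroness and applications. *LICS*.
- Chen, T., Ma, T., and Li, Z. (2025). Non-asymptotic length generalization. arXiv:2506.03085.
- Chen, Y., Gilroy, S., Maletti, A., May, J., and Knight, K. (2018). Recurrent neural networks as weighted language recognizers. *NAACL*.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10.
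- Kaminski, M. and Francez, N. (1994). Finite-memory automata. *Theoretical Computer Science* 134.
- Kilian, J. and Siegelmann, H. T. (1996). The dynamic universality of sigmoidal neural networks. *Information and Computation* 128.
- Kozen, D. (1977). Lower bounds for natural proof systems. *FOCS*.
- Lipton, R. J. (1976). The reachability problem requires exponential space. Technical report, Yale University.
- Macintyre, A. (1991). Schanuel's conjecture and free exponential rings. *Annals of Pure and Applied Logic* 51.
- Macintyre, A. and Wilkie, A. J. (1996). On the decidability of the real exponential field. In *Kreiseliana*.
- Marzouk, R. and de la Higuera, C. (2020). Distance and equivalence between finite state machines and recurrent neural networks: computational results. arXiv:2004.00478.
- Müller-Olm, M., Rüthing, O., and Seidl, H. (2005). Checking Herbrand equalities and beyond. *VMCAI*.
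- Richardson, D. (1997). How to recognize zero. *Journal of Symbolic Computation* 24.
- Schützenberger, M. P. (1961). On the definition of a family of automata. *Information and Control* 4.
- Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences* 50.
- Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.
- Tzeng, W.-G. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing* 21.
- Vlačić, V. and Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Advances in Mathematics* 376.
- Weiss, G., Goldberg, Y., and Yahav, E. (2018). Extracting automata from recurrent neural networks using queries and counterexamples. *ICML*.
- Yang, A., Bergsträßer, P., Zetzsche, G., Chiang, D., and Lin, A. W. (2026). Length generalization bounds for transformers. arXiv:2603.02238.

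## Organization of Appendices

Appendix A treats admissible slopes. Appendix B proves the upper bounds and Propositions 5.3–5.5. Appendix C proves the lower bounds and Proposition 5.6.

## A Proof of Theorem 4.4

We use the following two statements. The first is needed only for part (b).

**Schanuel's conjecture.** If $\zeta_1,\dots,\zeta_r\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(\zeta_1,\dots,\zeta_r,e^{\zeta_1},\dots,e^{\zeta_r})$ has transcendence degree at least $r$ over $\mathbb Q$.

**Ax's theorem (Ax, 1971).** If $\zeta_1,\dots,\zeta_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t)(\zeta_1,\dots,\zeta_r,e^{\zeta_1},\dots,e^{\zeta_r})$ has transcendence degree at least $r$ over $\mathbb C(t)$.

For $m\in\mathbb Z^r$, define the rational function
$$T_m(X)=\frac{X^{2m}-1}{X^{2m}+1},\qquad X^m=X_1^{m_1}\cdots X_r^{m_r}.$$
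Then $T_m(e^{\zeta_1},\dots,e^{\zeta_r})=\tanh(m\cdot\zeta)$.

**Lemma A.1.** *If $m^{(1)},\dots,m^{(k)}\in\mathbb Z^r$ are nonzero and distinct up to sign, then $1,T_{m^{(1)}},\dots,T_{m^{(k)}}$ are linearly independent over $\mathbb R$.*

*Proof.* Choose $\lambda\in\mathbb R^r$ so that the numbers $\nu_j=|m^{(j)}\cdot\lambda|$ are nonzero and distinct. Substituting $X_i=e^{\lambda_is}$ into a linear relation gives
$$\alpha_0+\sum_j\pm\alpha_j\tanh(\nu_js)=0\qquad\text{for all }s\in\mathbb R .$$
Taking $s=0$ gives $\alpha_0=0$. Differentiating gives $\sum_j\pm\alpha_j\nu_j\operatorname{sech}^2(\nu_js)=0$. If some $\alpha_j$ is nonzero, take the one with least $\nu_j$, multiply by $e^{2\nu_js}$, and let $s\to\infty$. The limit is $\pm4\alpha_j\nu_j\neq0$, a contradiction. ∎

### A.1 The Standard Slope

Let $\gamma=1$. Call a finite set $U\subset L_1$ *closed* if each of its elements is a rational linear combination of 1 and the numbers $\tanh v$, $v\in U$.

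Unions of closed sets are closed. The numbers that belong to some closed set form a $\mathbb Q$-subspace containing 1 and closed under tanh. Hence every finite subset of $L_1$ lies in a closed set.

Let $U$ be closed, and let $\zeta_1,\dots,\zeta_r$ be a $\mathbb Z$-basis of the additive group it generates. Put $F=\mathbb Q(e^{\zeta_1},\dots,e^{\zeta_r})$. Each $v\in U$ equals $m\cdot\zeta$ for an integer vector $m$, so $\tanh v\in F$. Since $U$ is closed, it follows that $U\subset F$, and hence that every $\zeta_i$ lies in $F$. Schanuel's conjecture now says that $e^{\zeta_1},\dots,e^{\zeta_r}$ are algebraically independent.

*Proof of (A1).* Put the given distinct positive numbers $u_j$ in a closed set. Their coordinate vectors $m^{(j)}$ are nonzero and distinct up to sign. By algebraic independence, a rational linear relation among 1 and the $\tanh u_j$ also holds among 1 and the $T_{m^{(j)}}$. It is trivial by Lemma A.1.

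*Proof of (A2).* Let $u\in L_1$ be irrational, and put it in a closed set. Then $e^u$ is a nonconstant Laurent monomial in the $e^{\zeta_i}$, so it is transcendental.

Suppose that $2^u$ is rational, and consider the $r+2$ numbers
$$\zeta_1,\dots,\zeta_r,\ \log2,\ u\log2 .$$
They are linearly independent over $\mathbb Q$. Indeed, exponentiating an integer relation makes a monomial in the $e^{\zeta_i}$ rational, so the coefficients of the $\zeta_i$ vanish. The other two coefficients then vanish because $u$ is irrational. However, these $r+2$ numbers and their exponentials lie in $F(\log2)$, which has transcendence degree at most $r+1$. This contradicts the conjecture. ∎

### A.2 All but Countably Many Slopes

We now treat $\gamma$ as a real variable. For a function $u$, write $\tau[u](\gamma)=\tanh(\gamma u(\gamma))$. Let $\mathcal L$ be the smallest real vector space of functions that contains 1 and is closed under $\tau[\cdot]$. Its elements are analytic on $\mathbb R$, so we may identify them with their Taylor series at 0.

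**Lemma A.2.** *If $u_1,\dots,u_k\in\mathcal L$ are nonzero and distinct up to sign, then $1,\tau[u_1],\dots,\tau[u_k]$ are linearly independent over $\mathbb R$.*

*Proof.* As in A.1, the $u_j$ lie in a finite set $U$ whose elements are real linear combinations of 1 and the $\tau[v]$, $v\in U$. Let $\zeta_1,\dots,\zeta_r$ be a $\mathbb Z$-basis of the group generated by the functions $\gamma v(\gamma)$, $v\in U$. These series have no constant term.

Each $\tau[v]$ has the form $T_m(e^{\zeta_1},\dots,e^{\zeta_r})$. So $U$, and with it every $\zeta_i$, lies in $\mathbb C(\gamma)(e^{\zeta_1},\dots,e^{\zeta_r})$. By Ax's theorem, the $e^{\zeta_i}$ are algebraically independent over $\mathbb C(\gamma)$. Apply Lemma A.1. ∎

*Proof of Theorem 4.4(a).* Let $\mathcal L_{\mathbb Q}\subset\mathcal L$ be the countable set generated with rational coefficients. Then $L_\gamma=\{u(\gamma):u\in\mathcal L_{\mathbb Q}\}$. Let
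$$B=\{\log\rho,\ \log_2\rho:\rho\in\mathbb Q_{>0}\},$$
and note that $0\in B$. Exclude every slope $\gamma$ at which some nonconstant $u\in\mathcal L_{\mathbb Q}$ takes a value in $B$. By analyticity, this excludes countably many slopes. Let $\gamma>0$ be any other slope.

For (A1), distinct positive elements of $L_\gamma$ are values of functions $u_j$ that are nonzero and distinct up to sign. By Lemma A.2, a nontrivial rational combination of 1 and the $\tau[u_j]$ is either a nonzero constant or nonconstant. In both cases it does not vanish at $\gamma$.

For (A2), if $e^{u(\gamma)}$ or $2^{u(\gamma)}$ is rational, then $u(\gamma)\in B$, so $u$ is constant. Its value is $u(0)$, which is rational because every $\tau[v]$ vanishes at 0.

It remains to find a computable slope. We can decide whether an expression $\alpha_0+\sum_j\alpha_j\tau[v_j]$ is zero, or constant, by recursion on its depth. First decide which $v_j$ are zero or equal up to sign, then collect terms and apply Lemma A.2.

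Now enumerate the pairs $(u,b)$ with $u$ nonconstant and $b\in B$. For each pair, replace the current closed rational interval by a nondegenerate closed subinterval of at most half its length on which $u\ne b$. Such a subinterval exists by analyticity, and a search with interval arithmetic finds one. The intervals converge to a computable slope that is not excluded. ∎

## B Proofs of the Upper Bounds

### B.1 Length Complexity and Equivalence

Let two inequivalent rational networks have $N$ neurons in total. By Lemma 3.2 and Theorem 4.6, a bad flat is reachable. A shortest path to it has length less than $2^NN!$, and its label is a prefix on which the logits differ. Taking $N\le2n$ proves the upper bound of Theorem 5.2.

To decide inequivalence, guess the prefix one letter at a time and store only the current flat. Transitions and badness are computable in polynomial time. By Savitch's theorem, equivalence is in PSPACE. ∎

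### B.2 Automaton Equivalence

*Proof of Proposition 5.3.* Suppose $R=A$ and fix $w$. The power series
$$F_w(s)=\sum_vA(wv)s^{|v|}=\alpha^\top M_{w_1}\cdots M_{w_{|w|}}\Big(I-s\sum_aM_a\Big)^{-1}\omega$$
is a rational function over $\mathbb Q$. Its radius of convergence exceeds 1, because the stopping probability of $R$ is bounded away from zero. So $P(w)=F_w(1)$ is rational.

By (1), $\beta^{z_a(w)}$ is rational. By (A2), so is $z_a(w)$. The function $y\mapsto(Ey+c)_a-z_a(w)$ therefore has rational coefficients, and it vanishes at $h(w)$. By Lemma 4.5 it vanishes on $S(w)$, which contains 0. Hence $z_a(w)=c_a$. ∎

*The algorithm.* Let $R^\circ$ be the network with no neurons and logits $c$. By Proposition 5.3, $R=A$ if and only if $R=R^\circ$ and $R^\circ=A$. The first condition is in PSPACE by B.1.

For the second, the token probabilities must be $p_\#=A(\epsilon)$ and $p_a=A(a)/A(\epsilon)$. Check that these are defined, are positive, sum to 1, and satisfy $p_a/p_\#=\beta^{c_a}$. Since $c_a$ is rational, the last test is elementary. For $\beta=e$, it requires $c_a=0$ and $p_a=p_\#$. For $\beta=2$, the ratio must be an integer power of 2 with exponent $c_a$. Finally, compare $A$ with the resulting one-state automaton in polynomial time (Schützenberger, 1961; Tzeng, 1992). ∎

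### B.3 Minimization

Let $R$ have $n$ neurons. We may assume $k<n$. Suppose that $R$ is equivalent to a rational network $R'$ with $k'\le k$ neurons. Let $\mathcal S$ be the set of reachable flats of their joint network, with initial flat $S_0$ and transition map $\delta$. No flat in $\mathcal S$ is bad, by Theorem 4.6.

Keep $\mathcal S,S_0,\delta$ and the weights of $R$ fixed, and treat the weights of the second network as unknowns. Write $W,b_a$ for the joint weights. Impose $b_\#\in S_0$ and $c=c'$. For every $S\in\mathcal S$, every $a\in\Sigma$, and every standard basis vector $e=(y,y')$ of $S$, also impose
$$b_a\in\delta(S,a),\qquad We\in\delta(S,a),\qquad Ey=E'y'.$$
The first of these three conditions is imposed even when $S=\{0\}$.

These are linear equations, and $R'$ solves them. Every solution is equivalent to $R$. Indeed, by the induction of Lemma 4.2, its joint state stays in the flats prescribed by $\delta$, and the two logit vectors agree on those flats.

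There are polynomially many unknowns. The coefficients are integers of absolute value at most 2. Each right-hand side is a combination of weights of $R$ with such coefficients. Choose a maximal independent set of equations, set the free variables to zero, and apply Cramer's rule. This gives a rational solution of polynomial bit length.

So it suffices to enumerate all networks with at most $k$ neurons and weights of that length, and to test each by B.1. This takes polynomial space and completes the upper bounds of Theorem 5.1. ∎

### B.4 Real Weights and Stacked Networks

*Proof of Proposition 5.4.* If no bad flat of the joint network is reachable, Lemma 4.2 gives equivalence at every slope.

Otherwise, some $w$ with $|w|<2^NN!$ reaches a bad flat. Regard all pre-activations as elements of $\mathcal L$. The proof of Lemma 4.5 then applies with real coefficients: take the $v_k$ to be representatives of the nonzero pre-activations up to sign, and use Lemma A.2 in place of (A1). It shows that some $z_a(w)-z'_a(w)$ is a nonzero analytic function of $\gamma$. Its zeros form a discrete set. ∎

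*Proof of Proposition 5.5.* Let the depths be $D_1,D_2\le D$. Fill negative positions of the input with a blank symbol whose biases are zero, so that all states there are zero. For an integer $g$, let $y_g\in\mathbb R^N$ list the vectors $h^l_{g+D_i-l}$, over both networks $i$ and all their layers $l$.

Both inputs of such a vector occur in $y_{g-1}$. Hence
$$y_{-D}=0,\qquad y_g=\tau(\widetilde Wy_{g-1}+\tilde b),$$
where $\widetilde W$ is a fixed rational matrix and $\tilde b$ depends only on the window $x_g\cdots x_{g+D-1}$. This is a single-layer network whose letters are windows, so Lemma 4.5 applies to it.

The pairs (window, flat) form a deterministic automaton over $\Sigma$ with at most $(|\Sigma|+2)^D2^NN!$ states. For $t\ge0$, the vector $y_t$ contains both top layers at position $t$. The networks are therefore inequivalent exactly when a pair with a blank-free window and a bad flat is reachable. Conclude as in B.1. ∎

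## C Proofs of the Lower Bounds

In this appendix, $\gamma>0$ is arbitrary.

### C.1 Simulating Register Machines

**Definition C.1 (Register machine).** A register machine has $m$ registers with given nonnegative integer contents. A *test* is a set of pairs of registers. It passes if the two registers of each pair hold different values.

Each letter $a$ has a test $G_a$ and a map $f_a:\{1,\dots,m\}\to\{1,\dots,m\}$. The letter may be read if $G_a$ passes. All registers $i$ then simultaneously receive the old content of register $f_a(i)$. A string is accepted if it can be read and a final test $G_*$ then passes. The size of the machine is $s=m+|G_*|+\sum_a|G_a|$.

**Lemma C.2.** *From a register machine one can construct, in polynomial time, an integer $\Delta\ge1$ and a network with integer weights and $O(|\Sigma|s)$ neurons. At every slope, $z(w)\neq0$ if and only if $w=uv$ with $u$ accepted and $|v|=\Delta$.*

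*Proof.* **Step 1: one test for all letters.** Add two registers that permanently hold 0 and 1. For each $a$ and each $(i,j)\in G_a$, add a new pair of registers, initially holding 0 and 1. They copy $i$ and $j$ when the letter is $a$, and copy the two constant registers otherwise. Let $G$ consist of these new pairs.

Now let every letter be executed unconditionally. A string $u$ is accepted exactly when $G$ passes after every prefix of $u$ and $G_*$ passes after $u$. Pad both tests with repetitions of the constant pair, so that each has $2^d=O(s)$ pairs with $d\ge1$.

**Step 2: registers.** A *signal* is an integer linear combination of neurons. For register $i$, introduce neurons $P_{i,a},Q_{i,a}$ for all $a\in\Sigma$, and the signal $r_i=\sum_a(P_{i,a}-Q_{i,a})$. On letter $x$, update
$$P_{i,a}\leftarrow\tau\big(r_{f_a(i)}+\mathbf 1[x=a]\big),\qquad Q_{i,a}\leftarrow\tau\big(r_{f_a(i)}\big).$$
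The letter enters only through the bias. The terms with $a\neq x$ cancel, so
$$r_i\leftarrow\phi(r_{f_x(i)}),\qquad \phi(r)=\tau(r+1)-\tau(r).$$
Since $\tau$ is strictly concave on $[0,\infty)$, the function $\phi$ maps $[0,1)$ injectively into $(0,1)$.

In $b_\#$, give one neuron $P_{i,a}$ the initial content of register $i$, and give the register's other neurons 0. After $t$ letters, a register with content $v$ then has signal $\phi^t(\tau(v))$. Thus $r_i-r_j$ lies in $(-1,1)$, and it is nonzero exactly when the two contents differ.

**Step 3: gates.** For $x,y\in(-1,1)$, define
$$\begin{aligned}\operatorname{AND}(x,y)&=\big[\tau(2+y+x)-\tau(2+y)\big]-\big[\tau(2+x)-\tau(2)\big]\\&=\int_0^x\!\!\int_0^y\tau''(2+\xi+\eta)\,d\eta\,d\xi .\end{aligned}$$
The integrand is negative, so the value is zero exactly when $xy=0$. The two brackets have the same sign and absolute value below 1, so the value lies in $(-1,1)$.

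A *gate* consists of the four neurons in this formula. Its signal at time $t+1$ is the AND of two chosen signals at time $t$. Call a signal *on* if it is nonzero. Through $b_\#$, a gate can start off, with signal 0, or on, with signal $\tau(1)$.

**Step 4: wiring.** Feed the differences $r_i-r_j$, $(i,j)\in G$, into a complete binary tree of gates of depth $d$, all starting on. Its root is on at time $t$ exactly when $t<d$ or $G$ passes at time $t-d$. Add a latch gate, starting on, whose inputs are itself and this root. The latch is on at time $t$ exactly when $G$ passes at all times up to $t-d-1$.

Build a second tree for $G_*$, followed by a delay gate that reads its root twice. All these gates start off. The delay gate is on at time $t$ exactly when $t\ge d+1$ and $G_*$ passes at time $t-d-1$.

Finally, add an output gate that starts off and reads the latch and the delay gate. Let every logit $z_a$ equal its signal. The claim holds with $\Delta=d+2$. ∎

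Let $R_0$ be the network with no neurons and zero logits. It is also a one-state probabilistic automaton with rational weights. The network of Lemma C.2 is equivalent to $R_0$ exactly when the machine accepts nothing.

### C.2 Hardness in Theorem 5.1

Deciding whether a list of DFAs over a binary alphabet accepts a common string is PSPACE-complete (Kozen, 1977). Given such a list, take one register for each state of each DFA. It initially holds 1 if the state is accepting and 0 otherwise. Add a register that permanently holds 0. Let $f_a$ be the transition map on the letter $a$, and let $G_a$ be empty.

After reading $a_1\cdots a_t$, the register of a state $q$ holds 1 exactly when $a_t\cdots a_1$ is accepted from $q$. Let $G_*$ compare each start state with the zero register. The machine accepts some string exactly when the DFAs accept a common string.

By Lemma C.2, equivalence with $R_0$ is PSPACE-hard. This covers the first two problems. The constructed network has $z(\epsilon)=0$, so $R_0$ is the only network without neurons to which it can be equivalent. This covers minimization. ∎

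### C.3 The Lower Bound of Theorem 5.2

Let $k\ge2$. We build a machine of size $O(k)$ whose shortest accepted string has length at least $k^k$. Its values are $0,\dots,k$ and a blank $\bot=k+1$. It has three groups of registers:

- one constant register for each value;
- a wheel $C_0,\dots,C_k$, initially holding $0,\dots,k$;
- a stack $Y_1,\dots,Y_k$ with top $Y_1$, initially holding $k,\bot,\dots,\bot$.

A condition $Y_i=v$, for a fixed value $v$, is a test with $k+1$ pairs: compare $Y_i$ with all other constants. The wheel will always hold a rotation of $0,\dots,k$. So $Y_1=C_1$ is also such a test: compare $Y_1$ with $\bot$ and with every other wheel register.

There are four letters. Registers that are not mentioned keep their contents.

| Letter | Test | Update |
|---|---|---|
| turn | none | $C_i\leftarrow C_{i+1\bmod(k+1)}$ for all $i$ |
| pop | $Y_1=0$ | $Y_i\leftarrow Y_{i+1}$ for $i<k$; $Y_k\leftarrow\bot$ |
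| split | $Y_1=C_1$, $Y_1\ne0$, $Y_k=\bot$ | $Y_1\leftarrow k$; $Y_2\leftarrow C_0$; $Y_{i+1}\leftarrow Y_i$ for $2\le i<k$ |
| dec | $Y_1=C_1$, $Y_1\ne0$, $Y_k\ne\bot$ | $Y_1\leftarrow C_0$ |

The final test is $Y_1=\bot$, meaning that the stack is empty.

When $Y_1=C_1\neq0$, we have $C_0=Y_1-1$. So *dec* decrements the top of a full stack. The letter *split* decrements the top of a stack that is not full and then pushes $k$.

Number the stack heights from 1 at the bottom, and give an entry $v$ at height $j$ the weight $vk^{k-j}$. The total weight starts at $k^k$. It is unchanged by *turn*, *pop* and *split*, and it falls by one under *dec*. Every accepted string therefore has length at least $k^k$.

Some string is accepted. We show by downward induction on $j$ that a top entry at height $j$ can be removed without changing the entries below it. While the entry is positive, turn the wheel until $C_1$ equals it. If $j=k$, apply *dec*. Otherwise apply *split*, and remove the new top by induction. When the entry reaches zero, pop it.

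Lemma C.2 now gives a network with $O(k)$ neurons that is not equivalent to $R_0$, but agrees with it on all prefixes of length at most $k^k$. Any further letters receive the same bias as *turn*. Taking $k$ to be a suitable constant fraction of $n$ gives $\ell(n)\ge n^{\Omega(n)}$. ∎

### C.4 Proof of Proposition 5.6

An LSTM has a cell vector $s$ and an output vector $h$, with rational initial values. On each symbol of $\#w$ it updates
$$s\leftarrow f\odot s+i\odot g,\qquad h\leftarrow o\odot\tau(s).$$
The gates $f,i,o$ are obtained by applying $\sigma$, and $g$ by applying $\tau$, to affine functions of the old $h$ with symbol-dependent biases. Logits are affine in $h$. Since $h$ is bounded, Lemma 3.2 still applies. In all our units, $g=0$, and initially $s=1$ and $h=0$.

**Simulating Lemma C.2.** Replace each neuron with pre-activation $u$ by a unit with $f=1/2$ and $o=\sigma(2u)=(1+\tau(u))/2$. Add a reference unit with $f=o=1/2$, and use $2(h-h_{\rm ref})$ as the value of the neuron. After $t$ letters this value is $\kappa_t\tau(u)$, where $\kappa_t=\tau(2^{-t-1})\in(0,1)$. Each step therefore multiplies all signals by a common factor in $(0,1)$. This preserves their ranges, their equalities and their zeros, so Lemma C.2 still holds.

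**Counters.** Represent an integer counter, initially zero, by two units with $o=1/2$. The first has $f=\sigma(1)$ on $\#$ and on letters that increment the counter. The second has $f=\sigma(1)$ on letters that decrement it. In all other cases $f=1/2$.

At counter value $v$, the ratio of the two cells is $(2\sigma(1))^{v+1}$. So the difference of the outputs lies in $(-1,1)$ and is nonzero exactly when $v\ne-1$. Include this difference among the leaves of the tree for $G$. The latch then rejects every run in which the counter becomes negative.

**The reduction.** Consider a finite control with nonnegative counters that start at zero and change by $-1$, $0$ or $1$ on each transition. Deciding whether a given control state is reachable is EXPSPACE-hard (Lipton, 1976).

Use one letter for each transition, one constant register for each control state, and one register for the current state. A transition tests that the current state differs from every state other than its source. It then copies in its target and updates the counters. The final test checks for the given state in the same way. The resulting LSTM has polynomial size, and it is inequivalent to $R_0$ exactly when that state is reachable. ∎

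**Remark C.3 (Number theory at slope 1).** Any algorithm for equivalence at slope 1 decides whether a given expression in $L_1$ is zero.

To see this, assign one neuron to each tanh subexpression. After a number of steps $t$ equal to the depth of the expression, its value is a rational affine function of the state. Scale this function so that it always lies in $(-1,1)$. Add a chain of neurons that passes along a single initial pulse, so that its last neuron is nonzero only at time $t$. Output the AND of the two. This network is equivalent to $R_0$ exactly when the expression is zero.
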